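# A SHORT PROOF OF A CORRECTED SEMILOCAL CONVERGENCE THEOREM FOR STEFFENSEN'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semilocal convergence theorem of Argyros and Hilout (2011) for Steffensen's method is false as printed: its hypotheses allow a cycle of period two on the real line. Its proof uses two unstated conditions, a bound on the first step and a lower bound on a constant of the majorizing sequence. With these two conditions added, we give a short, self-contained proof of all its conclusions, including the convergence of the majorizing sequence. Examples show that neither condition can be dropped. Alternatively, both can be replaced by a stronger bound on the initial residual.

**MSC 2010.** 65J15, 65H10, 49M15.

**Key words.** Steffensen's method, Banach space, semilocal convergence, majorizing sequence, center-Lipschitz condition, counterexample.

## 1. INTRODUCTION

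Let $\mathcal D$ be a convex subset of a Banach space $\mathcal X$, and let $F:\mathcal D\to\mathcal X$ be Fréchet differentiable. We consider the equation

$$F(x)=0. \tag{1}$$

Given a continuous map $g:\mathcal D\to\mathcal X$ and a point $x_0\in\mathcal D$, Steffensen's method (SM) is the iteration

$$x_{n+1}=x_n-A_n^{-1}F(x_n),\qquad A_n=A(x_n),\qquad A(x)=[x,g(x);F]. \tag{2}$$

The divided differences $[x,y;F]$ are bounded linear operators on $\mathcal X$ such that

$$[x,y;F](y-x)=F(y)-F(x),\qquad [x,x;F]=F'(x)\qquad(x,y\in\mathcal D). \tag{3}$$

The classical method has $g(x)=x+cF(x)$ with $c$ a constant, and $g(x)=x$ gives Newton's method (NM).

Convergence results for (SM) in Banach spaces can be found in [3], [6], [7], [11]. Our subject is the theorem of Argyros and Hilout [4, Theorem 2.3], which combines a Lipschitz and a center-Lipschitz condition on $F'$. Its proof reduces a system of thresholds for the initial residual to a scalar criterion, quotes a lemma on majorizing sequences from [1], and runs an induction on four assertions. Scalar criteria of this kind are obtained in [2], [3] from auxiliary sequences of polynomials and functions. We know of no other proof of the theorem, and of no published correction.

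Simplified proofs of Kantorovich's theorem for (NM) are given in [5], [8], [10]. Those in [8], [10] identify the majorizing sequence with the Newton sequence of a quadratic polynomial. That identification is lost when the recurrence involves two different constants, as it does here.

**The statement printed in [4] cannot be proved, because it is false** (Example 3.1). We prove all its conclusions after adding the two conditions that the argument in [4] uses without assuming them. They are (H1) and (H2) below. Both are automatic for (NM), and neither can be omitted in general. We also give a second repair, which changes only the bound on the initial residual, and we show that the existence and uniqueness assertions need no repair.

The simplification comes from the invariant

$$t_{n+1}-t_n\le\eta\,(1-L_0t_n)$$

of the majorizing sequence. One inequality makes it pass from $n$ to $n+1$ in two lines, and this replaces both the thresholds and the lemma from [1]. It then remains to bound the residual and the step by the same number. The only outside tools are the Neumann series and the first-order Taylor estimate.

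Propagating the initial hypothesis from step to step is an idea of Kantorovich [9]. The normalization $F'(x_0)=I$ and the use of the residual in the induction appear in [8]. The two operator estimates (17) and (18) are condensed from [4, (43), (45)].

Section 2 contains the proofs and Section 3 the counterexamples. We write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls.

## 2. SEMILOCAL CONVERGENCE ANALYSIS OF (SM)

**Definition 2.1.** Let $\alpha,M_0,M_1\ge0$ and $M,M_2,\eta>0$. Put

$$a=\alpha M_1,\qquad L=2a+M.$$

Let $L_0\ge M_0$ be a constant satisfying

$$L_0\eta+\sqrt{L\eta/2}\le1,\qquad\text{with strict inequality if }L_0=0. \tag{4}$$

Define

$$t_0=0,\qquad t_1=\eta,\qquad t_{n+2}=t_{n+1}+\frac{L\,(t_{n+1}-t_n)^2}{2\,(1-L_0t_{n+1})}, \tag{5}$$

and write $d_n=t_{n+1}-t_n$ and $u_n=1-L_0t_n$. Thus $u_{n+1}d_{n+1}=\frac L2d_n^2$.

These assumptions hold throughout the section. The constants of [4] satisfy them; see Remark 2.6(a).

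**Lemma 2.2.** *Under* (4), *the sequence $\{t_n\}$ is well defined and increases to a finite limit $t^\star$. Moreover,*

$$0<d_n\le\eta u_n\le\eta\qquad(n\ge0). \tag{6}$$

*Proof.* Put $q=\sqrt{L\eta/2}$. We have $d_0=\eta$ and $u_0=1$. If $0<d_n\le\eta u_n$, then (4) gives

$$u_{n+1}=u_n-L_0d_n\ge(1-L_0\eta)u_n\ge qu_n>0,$$

$$0<d_{n+1}=\frac{Ld_n^2}{2u_{n+1}}\le\frac{\eta\,(qu_n)^2}{u_{n+1}}\le\eta u_{n+1}.$$

Hence $\{t_n\}$ increases, $0<u_n\le1$, and (6) holds. If $L_0>0$, then $t_n<1/L_0$. If $L_0=0$, then $d_{n+1}\le q^2d_n$ with $q<1$. In both cases $\{t_n\}$ is bounded. $\square$

**Theorem 2.3.** *Let $F$, $g$ and $[\cdot,\cdot\,;F]$ be as in Section 1, and let the constants be as in Definition 2.1. Suppose that $\Gamma=F'(x_0)^{-1}$ exists as a bounded operator and that, for all $x,y\in\mathcal D$,*

$$\|\Gamma F(x_0)\|\le\eta, \tag{7}$$

$$\|\Gamma(F'(x)-F'(y))\|\le M\|x-y\|, \tag{8}$$

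$$\|\Gamma(F'(x)-F'(x_0))\|\le M_0\|x-x_0\|, \tag{9}$$

$$\|\Gamma(A(x)-F'(x))\|\le M_1\|x-g(x)\|\quad\text{whenever }g(x)\in\mathcal D, \tag{10}$$

$$\|\Gamma([x,y;F]-F'(x_0))\|\le M_2(\|x-x_0\|+\|y-x_0\|), \tag{11}$$

$$\|x-g(x)\|\le\alpha\|\Gamma F(x)\|, \tag{12}$$

$$\overline U(x_0,r)\subseteq\mathcal D,\qquad r=\alpha\eta+t^\star. \tag{13}$$

*Suppose also that*

$$A_0\text{ is invertible and }\|A_0^{-1}F(x_0)\|\le\eta, \tag{H1}$$

$$L_0\ge M_0+\tfrac12aL\eta. \tag{H2}$$

*Then the iterates* (2) *are well defined, lie in $\overline U(x_0,t^\star)\subseteq\overline U(x_0,r)$, and converge to a solution $x^\star$ of* (1), *with*

$$\|x_n-x^\star\|\le t^\star-t_n\qquad(n\ge0). \tag{14}$$

*If $t^\star\le R\le1/M_2-t^\star$, then* (1) *has no solution in $U(x_0,R)$ other than $x^\star$.*

*Proof.* Multiplying $F$ and its divided differences by $\Gamma$ changes neither the solutions nor the iterates, so we may assume $F'(x_0)=I$. By (10) and (12),

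$$\|A(x)-F'(x)\|\le a\|F(x)\|\qquad\text{whenever }x,\,g(x)\in\mathcal D. \tag{15}$$

We show by induction that $x_{n+1}$ is defined and

$$\|F(x_n)\|\le d_n,\qquad\|x_{n+1}-x_n\|\le d_n. \tag{16}$$

For $n=0$ this is (7) and (H1). Suppose it holds up to $n$. Then $\|x_k-x_0\|\le t_k$ for $k\le n+1$, so $x_{n+1}\in\mathcal D$. Put $s=x_{n+1}-x_n$. Since $F(x_n)=-A_ns$,

$$F(x_{n+1})=\int_0^1\big(F'(x_n+\tau s)-F'(x_n)\big)s\,d\tau+\big(F'(x_n)-A_n\big)s.$$

By (8), (15) and (16),

$$\|F(x_{n+1})\|\le\tfrac M2d_n^2+ad_n^2=\tfrac L2d_n^2=u_{n+1}d_{n+1}. \tag{17}$$

In particular $\|F(x_{n+1})\|\le d_{n+1}\le\eta$. Hence $g(x_{n+1})\in\overline U(x_0,r)$ by (12), and $A_{n+1}$ is defined. Since $d_n\le\eta$ and $d_n\le t_{n+1}$, it follows from (15), (17), (9) and (H2) that

$$\|A_{n+1}-I\|\le\tfrac12aLd_n^2+M_0t_{n+1}\le L_0t_{n+1}=1-u_{n+1}. \tag{18}$$

By the Neumann series, $A_{n+1}$ is invertible and $\|A_{n+1}^{-1}\|\le1/u_{n+1}$. Now (17) gives $\|x_{n+2}-x_{n+1}\|\le d_{n+1}$, and the induction is complete.

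Since $\sum_{k\ge n}d_k=t^\star-t_n$, the iterates converge to a point $x^\star\in\overline U(x_0,t^\star)$ satisfying (14). Since $d_n\to0$, (16) and the continuity of $F$ give $F(x^\star)=0$.

Finally, let $y\in\mathcal D\cap U(x_0,R)$ solve (1). By (11),

$$\|[x^\star,y;F]-I\|<M_2(t^\star+R)\le1,$$

so $[x^\star,y;F]$ is injective. By (3) it maps $y-x^\star$ to $0$. Hence $y=x^\star$. $\square$

The next two statements are supplements and are not needed for the theorem.

**Proposition 2.4.** *Theorem 2.3 remains true if* (H1) *and* (H2) *are replaced by the single condition*

$$(1+a\eta)^2\,\|\Gamma F(x_0)\|\le\eta.$$

*Proof.* Normalize as before, and put $\theta=1/(1+a\eta)$, so that $a\eta\theta=1-\theta$. We show by induction that

$$\|x_n-x_0\|\le t_n,\qquad\|F(x_n)\|\le\theta^2u_nd_n.$$

The case $n=0$ is the hypothesis. If these bounds hold for $n$, then $\|F(x_n)\|\le\theta\eta u_n\le\eta$. Hence $g(x_n)\in\overline U(x_0,r)$, and (15) and (9) give

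$$\|A_n-I\|\le(1-\theta)u_n+L_0t_n=1-\theta u_n.$$

Thus $x_{n+1}$ is defined, and both $\|x_{n+1}-x_n\|$ and $\|F(x_n)\|$ are at most $\theta d_n$. Therefore $\|x_{n+1}-x_0\|\le t_{n+1}$. The computation (17), with $\theta d_n$ in place of $d_n$, gives $\|F(x_{n+1})\|\le\theta^2u_{n+1}d_{n+1}$.

So (16) holds for all $n$, and the proof ends as before. $\square$

**Corollary 2.5.** *Assume the hypotheses of Theorem 2.3 except* (H1) *and* (H2). *Then* (1) *has a solution $x^\star\in\overline U(x_0,t^\star)$. If $t^\star\le R\le1/M_2-t^\star$, it has no other solution in $U(x_0,R)$.*

*Proof.* Apply Theorem 2.3 with $g(x)=x$, $\alpha=0$, and the number $L$ in place of $M$. This leaves $L$, $L_0$ and $\{t_n\}$ unchanged. Now $A_0=F'(x_0)$ and $a=0$, so (H1) and (H2) hold. $\square$

**Remark 2.6.** (a) *The printed hypotheses.* Theorem 2.3 of [4] assumes (7)–(13) with $M\ge M_0$, $M_1>0$ and

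$$L_0=M_0+\gamma\eta,\qquad\gamma=\tfrac12\alpha L, \tag{19}$$

together with a bound on $\eta$ by several thresholds. In every case that bound implies $\eta\le\eta_2$, where $\eta_2$ is the least positive zero of the polynomial [4, (11)]. This polynomial equals

$$2(1-M_0t-\gamma t^2)^2-Lt=2\Big(1-M_0t-\gamma t^2-\sqrt{Lt/2}\Big)\Big(1-M_0t-\gamma t^2+\sqrt{Lt/2}\Big).$$

The first bracket on the right decreases from $1$ to $-\infty$ and is smaller than the second for $t>0$. Its zero is therefore $\eta_2$, and $\eta\le\eta_2$ is exactly the inequality in (4). When $L_0=0$, strictness is also required in [4, Lemma 2.2], which defines $t^\star$ there; equality would give $t_n=n\eta$. Thus (H1) and (H2) are our only additional hypotheses.

(b) *Where the additions are used in* [4]. The induction there starts from $\|x_1-x_0\|=\|\Gamma F(x_0)\|\le\eta$. The equality can fail when $A_0\ne F'(x_0)$, and (H1) is the bound it was meant to supply. Condition (H2) is used in the last line of [4, (45)]. Under (19), it holds exactly when $\alpha=0$ or $M_1\le1$. It holds for every $M_1$ if $\gamma$ is corrected to $\frac12\alpha M_1L$.

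(c) *Explicit rates.* The error estimates of [4, Lemma 2.2] also follow from (6). With $L$ and $L_0$ fixed, let $\bar\eta$ solve $L_0\bar\eta+\sqrt{L\bar\eta/2}=1$, that is,

$$\bar\eta=\frac{4}{L+4L_0+\sqrt{L^2+8L_0L}}.$$

Put $\lambda=\eta/\bar\eta$ and $p=\sqrt{L\bar\eta/2}=1-L_0\bar\eta$. These are the numbers $2q_A$ and $\delta/2$ of [4]. By (4), $\lambda\le1$ and $p\lambda<1$.

Let $w_n=d_n/(\bar\eta u_n)$. Then $w_0=\lambda$, and $w_n\le1$ by (6), so $u_{n+1}\ge pu_n$. The recurrence now gives $d_{n+1}\le pw_nd_n$ and $w_{n+1}\le w_n^2$. Hence $d_{n+1}\le p\lambda^{2^n}d_n$, and

$$d_n\le p^n\lambda^{2^n-1}\eta,\qquad t^\star-t_n\le\frac{p^n\lambda^{2^n-1}\eta}{1-p\lambda^{2^n}}.$$

In particular, the convergence in (14) is R-quadratic when (4) is strict.

## 3. EXAMPLES

Both examples satisfy every hypothesis of [4, Theorem 2.3], and in both the iterates fail to converge. We take $\mathcal D=\mathcal X$ and $\alpha>0$, and define $L_0$ by (19).

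The bound on $\eta$ in [4] is then met if $\eta<\min\{\eta_0,\eta_1,\eta_2,\eta_3\}$. Here $\eta_0$ is the positive root of $M_0t+\gamma t^2=1$, and

$$\eta_1=\frac{2(\alpha M_1+M-M_0)}{\gamma},\qquad\eta_3=\frac{8}{L_0+4M_0+\sqrt{(L+4M_0)^2+64\gamma}}.$$

By Remark 2.6(a), $\eta_2<\eta_0$. It is therefore enough to check that (4) is strict and that $\eta<\min\{\eta_1,\eta_3\}$.

**Example 3.1** ((H1) cannot be omitted). Let $\mathcal X=\mathbb R$ and

$$F(x)=1.02\,x-x|x|,\qquad g(x)=x+\alpha F(x),\qquad\alpha=\frac{4950}{101},\qquad x_0=0.01.$$

Then $F'(x)=1.02-2|x|$ and $\Gamma=1$. Conditions (7)–(9) and (12) hold with $\eta=F(x_0)=0.0101$ and $M=M_0=2$. Since

$$[x,y;F]=\int_0^1F'(x+\tau(y-x))\,d\tau,$$

conditions (10) and (11) hold with $M_1=M_2=1$. In particular, (H2) holds. We compute

$$\alpha\eta=0.495,\qquad L\eta/2=0.5051,\qquad L_0\eta=0.2702245.$$

Hence $L_0\eta+\sqrt{L\eta/2}<0.982$. Also $\eta_1>0.039$ and $\eta_3>0.017$, so all the hypotheses of [4] are satisfied.

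For $x,y>0$ we have $[x,y;F]=1.02-x-y$. Therefore

$$g(x_0)=0.505,\qquad A_0=0.505,\qquad x_1=0.01-\frac{0.0101}{0.505}=-0.01.$$

Since $F$ and $g$ are odd, so is the iteration map. Thus $x_n=(-1)^n/100$ for all $n$.

**Example 3.2** ((H2) cannot be omitted). Let $\mathcal X=\mathbb R^3$ with the maximum norm, $e_3=(0,0,1)$ and $B=\operatorname{diag}(-1,1,0)$. Put

$$F(x)=x,\qquad g(x)=x+\frac{\|x\|}{100}\,e_3,\qquad x_0=\Big(\frac34,\frac16,0\Big),$$

$$[x,y;F]=\begin{cases}I-100\,\|y-x\|\,B&\text{if }y-x\in\mathbb Re_3,\\ I&\text{otherwise.}\end{cases}$$

Since $Be_3=0$, condition (3) holds. Conditions (7)–(12) hold with

$$\eta=\tfrac34,\qquad M_0=0,\qquad M=\tfrac1{10},\qquad M_1=M_2=100,\qquad\alpha=\tfrac1{100}.$$

Here $L=2.1$, $L_0\eta<0.006$, $\sqrt{L\eta/2}<0.89$, $\eta_1>200$ and $\eta_3>3$. Again all the hypotheses of [4] are satisfied.

We have $A(x)=I-\|x\|B$, so (SM) sends a point $(\xi,\zeta,0)$ of norm $\sigma<1$ to

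$$\Big(\frac{\sigma\xi}{1+\sigma},\,-\frac{\sigma\zeta}{1-\sigma},\,0\Big).$$

Thus $x_1=(9/28,-1/2,0)$ and $\|x_1-x_0\|=2/3\le\eta$, so (H1) holds. From then on the norm stays equal to $1/2$: each step divides the first coordinate by $3$ and changes the sign of the second. The sequence does not converge.

## CONCLUSION

The convergence assertion of [4, Theorem 2.3] fails as printed, while its existence and uniqueness assertions are correct. All its conclusions hold once (H1) and (H2) are added, or once the initial residual satisfies the bound of Proposition 2.4. In either case the proof consists of the scalar invariant (6) and one short induction on the iterates.
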